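# Taking Computation out of Superposition in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network can run a sparse boolean circuit with far more features than it has neurons. Mechanistic interpretability needs the converse: given the activations, find the features and the circuit. Published guarantees for overcomplete dictionary learning need features that are weakly correlated on at least part of the data, which the gates of a circuit need not be.

We show that boolean features in superposition can be recovered exactly, in polynomial time and without labels, under two conditions. First, each feature has a linear read-off with error at most $1/(32s)$, where $s$ bounds the number of active features. Second, two features that occur together can be switched off independently in an inverse-polynomial fraction of their shared contexts. The correlations are otherwise arbitrary, and the feature vectors need not be nearly orthogonal. The read-off threshold is sharp up to a constant, since at error $2/s$ the activations no longer determine the features. Without the second condition, recovery is NP-hard. It follows that a sparse circuit of any depth, on any input distribution, can be reconstructed from such activations if its gates drop out at an inverse-polynomial rate. When features use nearly disjoint sets of neurons, no dropout is needed.

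## 1 Introduction

To reverse-engineer a neural network, one must first find the variables it computes with. Individual neurons are poor candidates, because they respond to many unrelated inputs. The superposition hypothesis explains this by proposing that activations are sums of a few vectors from a large dictionary of features (Arora et al., 2018; Elhage et al., 2022). Sparse autoencoders try to find that dictionary (Bricken et al., 2023), and they can fail when features are correlated or nested (Chanin et al., 2024).

Hänni et al. (2024) showed how to put computation *into* superposition: networks of width $d$ emulate sparse circuits of width $\tilde O(d^{1.5})$. Adler and Shavit (2024) reached nearly $d^2$ at constant sparsity. Their results leave open whether the computation can be taken back *out*. Classical dictionary learning does not settle this, because it relies on nearly independent supports and usually on random coefficients as well. In a circuit, all coefficients are $0$ or $1$, and one gate may almost always fire together with another.

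In this paper, we show that the linear readability used to build such networks also makes them possible to take apart.

- In Section 2, we introduce *dissociability*, a condition on pairs of features that allows correlations arbitrarily close to one.
- In Section 3, we prove our main theorem: dissociable features that have sufficiently accurate linear probes can be found in polynomial time without labels. The algorithm works up to the identifiability threshold, within a constant factor.
- In Section 4, we reconstruct entire circuits. We also give a second algorithm, for codes that are sparse in the neuron basis, which assumes nothing about the distribution of the data.

Section 6 describes what these results suggest for practice and which cases they leave open.

## 2 Background and setup

### 2.1 Notation and conventions

**Features and activations.** A random input determines an activation $a\in\mathbb R^d$ and a vector of features $b\in\{0,1\}^m$. We identify $b$ with its set of active features, write $|b|$ for the size of this set, and write $P$ for the law of $b$. The *frequency* of feature $k$ is $P(k\in b)$.

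The following definition combines the additive model of Hänni et al. (2024) with their notion of $\varepsilon$-linear representation, and allows a small residual.

**Definition 1 (Superposition).** Let $\varepsilon,\rho>0$. We say that $a$ holds $b$ in *$(s,\varepsilon,\rho)$-superposition* if there are a matrix $\Phi=(\phi_1,\dots,\phi_m)$ and read-off vectors $r_1,\dots,r_m$ with $\|r_k\|_2\le\rho$ such that, on every input,
$$|b|\le s,\qquad \|a-\Phi b\|_2\le \varepsilon/\rho,\qquad |r_k\cdot a-b_k|\le\varepsilon\quad\text{for all }k.$$

We assume nothing else about the lengths of the $\phi_k$, their angles, or the ratio $m/d$. For $\varepsilon=1/(32s)$, random unit vectors satisfy the definition with $m=\exp(\Omega(d/s^4))$.

**Recovery.** An algorithm sees independent activations $a^1,\dots,a^n$ and knows the numerical parameters. It does not see $\Phi$, the $r_k$ or the $b^j$. Its goal is to find the *on-sets*
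$$A_k=\{j\in[n]: k\in b^j\}.$$
The entries of the activations, $\varepsilon$ and $\rho$ are rationals of at most $B$ bits. Thus $\rho$ affects the running time only through its bit length.

**Circuits.** A circuit $\mathcal C=\mathcal C_L\circ\dots\circ\mathcal C_1$ of width $m$ has $m$ gates of fan-in at most two in each layer. Running it on an input $x$ with *dropout rate* $\eta$ produces
$$b^{(0)}=\xi^{(0)}\odot x,\qquad b^{(t)}=\xi^{(t)}\odot\mathcal C_t(b^{(t-1)}).$$
Here $\odot$ is the entrywise product, and the entries of the $\xi^{(t)}$ are independent bits, each zero with probability $\eta$.

### 2.2 Dissociable features

Some condition on $P$ is unavoidable. If feature 1 implies feature 2, then
$$b_1\phi_1+b_2\phi_2=b_1(\phi_1+\phi_2)+(b_2-b_1)\phi_2$$
gives two boolean decompositions of the same activations. We ask that relations of this kind have occasional exceptions.

**Definition 2 (Dissociability).** For a set $T$ of one or two features, let
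$$\omega(T)=\sum_{b\supseteq T}\ \min_{U\subseteq T}P(b\setminus U).$$
For $0<\delta\le1$, the features are *$\delta$-dissociable* if $\omega(T)\ge\delta\,P(b\supseteq T)$ for every such $T$.

So $\omega(T)$ is the mass of contexts in which every setting of $T$ occurs while the other features stay fixed. Features that never occur together are unconstrained. Our running times are polynomial in $1/\delta$, which covers the following cases.

1. **No feature is forced on by the rest.** If $P(b\setminus\{k\})\ge\eta P(b)$ for all $k\in b$, where $\eta\le 1$, we may take $\delta=\eta^2$. Similar conditions are used in learning graphical models (Klivans and Meka, 2017).
2. **Any distribution after slight dropout.** Delete each active feature independently with probability $\eta$. Then $P(b\setminus\{k\})\ge\frac{\eta}{1-\eta}P(b)$, so case 1 applies.
3. **Any distribution with a few random samples mixed in.** Let $s\ge2$, and suppose a fraction $\gamma$ of inputs have independent features of probability $1/m$, conditioned on $|b|\le s$. Then $\delta=\Omega(\gamma/m^2)$.

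In case 2, a feature might appear only inside one group of $s$ features. Waiting to see it alone would take about $\eta^{-(s-1)}$ samples.

## 3 Linearly readable features can be recovered without labels

We sketch the longer arguments here and prove them in full in Appendix A.

### 3.1 Dissociable features can be recovered in polynomial time

**Theorem 1 (Exact recovery).** *Suppose $a$ holds $\delta$-dissociable features in $(s,\varepsilon,\rho)$-superposition, with $\varepsilon\le 1/(32s)$. Let $p,\beta\in(0,1)$, and let $n$ be at least a fixed polynomial in $m,d,1/\delta,1/p,1/\beta$. There is an algorithm that receives $n$ activations, draws $\mathrm{poly}(n)$ more, and runs in time $\mathrm{poly}(n,B)$. With probability at least $1-\beta$, it outputs a list of subsets of $[n]$ such that:*

1. *Every listed set is exactly the on-set of some feature.*
2. *The on-set of every feature of frequency at least $p$ is listed.*
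3. *Each listed $A_k$ comes with a vector $\hat r_k$ satisfying $|\hat r_k\cdot a-b_k|\le\varepsilon$ on all but a $p$ fraction of inputs.*
4. *If all features have frequency at least $p$, each $A_k$ also comes with a vector $\hat\phi_k$ satisfying $\|\hat\phi_k-\phi_k\|_2\le6\varepsilon/\rho$.*

*Proof (sketch).* Call $u\in\mathbb R^d$ a *detector* if $u\cdot a$ is always close to $0$ or $1$. Put $z_k=u\cdot\phi_k$ and $y_b=\sum_{k\in b}z_k$. For a detector, $y_b^2-y_b$ is small on typical inputs.

The second difference of this quadratic in features $k$ and $l$ is $2z_kz_l$, whatever the other features are. One context in which $k$ and $l$ dissociate therefore shows that $z_kz_l=O(\varepsilon)$. This conclusion can be used on every input containing both features.

It follows that a detector cannot be silenced by cancellation. If $u\cdot a^j$ is near zero, then $z_k=O(\varepsilon)$ for every $k\in b^j$. If $u\cdot a^j$ is near one, then $z_k=\Omega(1/s)$ for some $k\in b^j$. These bounds conflict when $\varepsilon$ is a small multiple of $1/s$.

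The argument uses only inequalities between polynomials of degree six, so it survives a semidefinite relaxation of the set of detectors. The relaxation then answers the following question exactly: is there a feature that is active on sample $j$, and inactive somewhere in each of several given sets of samples? Polynomially many such questions list the on-sets. ∎

### 3.2 The threshold is sharp, and dissociability is needed

**Theorem 2 (Limits of recovery).**

*(a) For each $s\ge3$, some distribution of activations holds two different systems of features in $(s,2/s,1)$-superposition. Both are $s^{-2}$-dissociable, and they have no feature in common.*

*(b) If Definition 2 is imposed only for single features, the features need not be identifiable, even with exact read-offs and no residual.*

*(c) The following problem is NP-hard. We are given finitely many activations, promised to hold 4-sparse features with exact read-offs and no residual. We must find the values of any boolean feature that is active on a designated activation and has a linear read-off with error below $1/5$.*

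*Proof.* (a) Let $a$ be uniform on the all-ones vector $\mathbf 1\in\mathbb R^s$ together with the boolean vectors having at most two ones. There are at most $s^2$ such points. The first system is $b=a$, with $\Phi=I$.

The second system has features $f=1[a=\mathbf 1]$ and $c_k=a_k-f$. Their feature vectors are $\mathbf 1$ and $e_k$, and their read-offs are $\mathbf 1/s$ and $e_k-\mathbf 1/s$. These read-offs have norm at most one and error at most $2/s$.

In either system, if a set $T$ of at most two features is ever active, then every subset of $T$ occurs as the entire active set. Hence $\omega(T)\ge s^{-2}$.

(b) Let $a$ be uniform on $\{000,100,010,101,011,111\}$. The invertible linear map $a\mapsto(a_1,a_2,a_1+a_2-a_3)$ permutes this set. So the coordinates of $a$ and those of its image are two different systems of features. In both, $\omega(\{k\})\ge1/6$ for every $k$.

(c) Deciding whether a 3-uniform hypergraph is 2-colourable is NP-complete (Lovász, 1973). Given one on vertices $1,\dots,v$, take the activations $e_0,e_1,\dots,e_v\in\mathbb R^{v+1}$, together with $a_C=\sum_{i\in C}e_i-e_0$ for each edge $C$. Designate $e_0$.

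Suppose $\chi\in\{0,1\}^v$ is a proper colouring. The read-offs $e_1,\dots,e_v$ and $e_0+\sum_i\chi_ie_i$ take boolean values on all the activations, with at most four ones on each. They are the rows of an invertible matrix, whose inverse serves as $\Phi$. So the promise holds.

Now let $f$ be any solution. By linearity, the integer $\sum_{i\in C}f(e_i)-1-f(a_C)$ is a signed sum of five read-off errors, so it is zero. Hence $\sum_{i\in C}f(e_i)\in\{1,2\}$, and $f$ gives a proper colouring. ∎

### 3.3 Random dictionaries can be recovered up to sparsity about $\sqrt d$

For random feature vectors, a preprocessing step removes all interference before Theorem 1 is applied.

**Corollary 3.** *Let the features be $s$-sparse and $\delta$-dissociable, each of frequency at least $p$. Let $\Phi$ have independent $\mathcal N(0,1/d)$ entries, drawn independently of the features, and let $\|a-\Phi b\|_2\le1/(20\sqrt s)$. If $d\ge Cs^2\log(2m/(\delta p\beta))$ for an absolute constant $C$, then all on-sets of a polynomial-size sample can be recovered in polynomial time, with probability at least $1-\beta$.*

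*Proof (sketch).* Rounding $a\cdot a'$ gives $b\cdot b'$ exactly. The rounded inner products with a reference sample form a new activation vector, in which every feature has an exact read-off. ∎

For comparison, reading off all $s$-sparse inputs with one linear map already requires width nearly quadratic in $s$ (Garg et al., 2026).

## 4 Recovering sparse boolean circuits

### 4.1 Codes that are sparse in the neuron basis can be recovered from any data

The gates of a circuit run without dropout need not be dissociable. However, the error-correcting constructions of Hänni et al. (2024) and Adler and Shavit (2024) write each feature on a small random set of neurons. After rescaling, their dictionaries satisfy the following hypothesis with high probability when $s$ is constant and $d$ is large. For nonnegative feature vectors, the hypothesis is ordinary near-orthogonality.

**Theorem 4 (Worst-case data).** *Suppose that $\|\phi_k\|_2\ge1$ for all $k$, and that*
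$$\sum_{i=1}^d|\phi_{ik}\phi_{il}|\le \frac1{1024s^5}\qquad(k\ne l).$$
*Let $b^1,\dots,b^n$ be arbitrary $s$-sparse boolean vectors, and let $\|a^j-\Phi b^j\|_2\le1/(16\sqrt s)$. Then a deterministic polynomial-time algorithm lists exactly the nonempty on-sets.*

*Proof (sketch).* If the feature vectors had disjoint supports, coordinatewise minima and maxima of absolute activations would compute intersections and unions of active sets. This remains approximately true for any $s+1$ samples, which is enough to separate the features of one sample. ∎

### 4.2 Circuits of any depth can be reconstructed

**Theorem 5 (Circuit recovery).** *Let a circuit $\mathcal C$ of width $m$ and depth $L$ be run on inputs from any distribution, with dropout rate $\eta\le1/(2s(L+1))$. Let $a^{(0)},\dots,a^{(L)}$ be activations, and suppose that either*

*(a) $\eta>0$, and each $a^{(t)}$ holds $b^{(t)}$ in $(s,\varepsilon,\rho)$-superposition with $\varepsilon\le1/(32s)$; or*

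*(b) $\eta=0$, and each layer satisfies the hypotheses of Theorem 4.*

*From the activations of independent runs, one can construct a circuit $\hat{\mathcal C}$ of width at most $m$ and depth $L$ with the following property, with probability at least $1-\beta$. Its inputs can be identified with inputs of $\mathcal C$, and each gate of $\mathcal C$ has a counterpart that is either a gate in the same layer of $\hat{\mathcal C}$ or the constant $0$. On all but a $\gamma$ fraction of inputs, run without dropout, every gate equals its counterpart.*

*The running time is polynomial in $m,d,L,B,1/\gamma,1/\beta$ and, in case (a), $1/\eta$.*

*Proof (sketch).* Recover each layer separately, by Theorem 1 or Theorem 4. The recovered values are exact, so errors do not accumulate with depth. Then identify each gate by searching over the $O(m^2)$ possibilities. ∎

## 5 Related Work

Hänni et al. (2024) and Adler and Shavit (2024) study how much computation fits in superposition, and Garg et al. (2026) study how many features can be read off linearly. Shi et al. (2026) survey the area. Recent theory for sparse autoencoders examines when their solutions agree with the true features (Cui et al., 2025; Dorrell, 2026). Barin-Pacela et al. (2026) identify learning the dictionary as the main empirical bottleneck.

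Efficient algorithms for overcomplete dictionary learning typically bound the dependence between coefficients (Arora, Ge and Moitra, 2014; Barak et al., 2015; Novikov and White, 2023). Awasthi and Vijayaraghavan (2018) asked whether essentially arbitrary supports can be handled. They gave an algorithm for incoherent dictionaries with independent symmetric coefficients, provided some samples have random supports. Theorem 1 addresses the boolean version of their question without any of these three assumptions. Their test for a dictionary column, which checks that its inner products with the data are bimodal, is a precursor of our detectors.

The closest work on dependent boolean sources assumes linearly independent feature vectors, which excludes superposition. Van der Veen (1997) linearizes the quadratic equation satisfied by a binary signal. Slawski et al. (2013) and Jaffe et al. (2018) give methods whose worst-case cost is exponential in the number of sources. Kueng and Tropp (2019) use semidefinite programming to factor exact data under *Schur independence*, a linear independence condition on pairwise products. Dissociability plays a similar role here. When $m>d$, the quadratic equations generally hold only approximately. The main new point is that errors of order $1/s$ can be tolerated, regardless of $m$, $\delta$ and the feature frequencies.

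We use the sum-of-squares relaxation (Lasserre, 2001), applied to dictionary learning by Barak et al. (2015), and the convex description of a disjunction due to Balas (1979). Detecting shared features through inner products, as in Corollary 3, follows Arora, Ge and Moitra (2014). Chen et al. (2022) factor the resulting Gram matrix when supports are random. Dictionaries with small overlaps, as in Theorem 4, were studied for random features by Arora, Bhaskara, Ge and Ma (2014).

## 6 Discussion

### 6.1 Summary

For dissociable boolean features, the read-off accuracy needed for polynomial-time recovery is within a factor of 64 of the accuracy needed for the features to be well defined. At that accuracy, any sparse circuit computed in superposition can be reconstructed after a slight random perturbation of its gates.

### 6.2 Practical Takeaways for Mechanistic Interpretability

**Correlated features.** Strong correlation does not by itself prevent recovery. Our algorithm learns from the rare inputs on which two features come apart, because it enforces its constraints on every sample. An average reconstruction loss gives those inputs little weight.

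**Probe accuracy.** A probe with small constant error does not establish that a feature is a canonical unit. Theorem 2(a) shows that a group of $s$ features can pass for a single feature at error $2/s$.

**The neuron basis.** Theorem 4 uses information that a rotation destroys. It may therefore be useful to study MLP activations before they are projected into the residual stream.

### 6.3 Limitations and future work

The algorithm of Theorem 1 is not practical as stated. It solves large semidefinite programs, and our analysis uses $\tilde O(nm^8/(\delta\beta))$ additional samples.

We treat boolean features, no unknown offset, and residuals of small norm. Continuous features and large unexplained components of the activations remain open.

Finally, Theorem 5 needs either dropout or small overlaps between feature vectors. Whether trained networks satisfy our hypotheses is an empirical question that we do not address.

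## Impact Statement

This is theoretical work on auditing neural networks. Practical versions of these methods could also help an adversary copy a model whose activations are exposed.

## References

Adler, M. and Shavit, N. On the complexity of neural computation in superposition. arXiv:2409.15318, 2024.

Arora, S., Bhaskara, A., Ge, R. and Ma, T. More algorithms for provable dictionary learning. arXiv:1401.0579, 2014.

Arora, S., Ge, R. and Moitra, A. New algorithms for learning incoherent and overcomplete dictionaries. *COLT*, 2014.

Arora, S., Li, Y., Liang, Y., Ma, T. and Risteski, A. Linear algebraic structure of word senses, with applications to polysemy. *TACL*, 2018.

Awasthi, P. and Vijayaraghavan, A. Towards learning sparsely used dictionaries with arbitrary supports. *FOCS*, 2018.

Balas, E. Disjunctive programming. *Annals of Discrete Mathematics*, 1979.

Barak, B., Kelner, J. and Steurer, D. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.

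Barin-Pacela, V. et al. Stop probing, start coding: Why linear probes and sparse autoencoders fail at compositional generalisation. arXiv:2603.28744, 2026.

Blumer, A., Ehrenfeucht, A., Haussler, D. and Warmuth, M. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

Bricken, T. et al. Towards monosemanticity. *Transformer Circuits Thread*, 2023.

Chanin, D. et al. A is for absorption: Studying feature splitting and absorption in sparse autoencoders. arXiv:2409.14507, 2024.

Chen, S., Song, Z., Tao, R. and Zhang, R. Symmetric sparse boolean matrix factorization and applications. *ITCS*, 2022.

Cui, J. et al. On the limits of sparse autoencoders. arXiv:2506.15963, 2025.

Dorrell, W. How optimality structures sparse dictionaries. arXiv:2606.02385, 2026.

Elhage, N. et al. Toy models of superposition. *Transformer Circuits Thread*, 2022.

Garg, N., Kleinberg, J. and Peng, K. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246, 2026.

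Grötschel, M., Lovász, L. and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

Hänni, K., Mendel, J., Vaintrob, D. and Chan, L. Mathematical models of computation in superposition. arXiv:2408.05451, 2024.

Jaffe, A. et al. Learning binary latent variable models: A tensor eigenpair approach. *ICML*, 2018.

Klivans, A. and Meka, R. Learning graphical models using multiplicative weights. *FOCS*, 2017.

Kueng, R. and Tropp, J. Binary component decomposition, Parts I and II. arXiv:1907.13603 and 1907.13602, 2019.

Lasserre, J. Global optimization with polynomials and the problem of moments. *SIAM Journal on Optimization*, 2001.

Lovász, L. Coverings and colorings of hypergraphs. *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory and Computing*, 1973.

Novikov, A. and White, S. Dictionary learning for the almost-linear sparsity regime. *ALT*, 2023.

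Shi, D., Li, X., Han, A. and Hernández-Lobato, J. M. Feature superposition in neural networks: From theory to practice. arXiv:2609.06862, 2026.

Slawski, M., Hein, M. and Lutsik, P. Matrix factorization with binary components. *NeurIPS*, 2013.

van der Veen, A.-J. Analytical method for blind binary signal separation. *IEEE Transactions on Signal Processing*, 1997.

## Appendix A. Proofs of theorems

The standard tools called Facts 9 and 10 are stated in Appendix B.

### A.1 Properties of the sample

Sections A.1–A.4 assume the hypotheses of Theorem 1. Set
$$\beta'=\frac\beta6,\qquad \tau=\frac{\beta'}{nm^2},\qquad\kappa=\frac{\delta\tau}3,\qquad n_0=\Big\lceil\frac2\delta\ln\frac{m^2}{\beta'}\Big\rceil.$$
Besides the $n$ given samples, the algorithm draws $N$ *calibration samples*. For polynomially large $n$ and $N$, each of the following holds with probability at least $1-\beta'$.

- **(G1)** If $j\in[n]$ and $T\subseteq b^j$ has one or two elements, then $\omega(T)\ge3\kappa$.
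- **(G2)** Every polynomial in $b$ of degree at most six that is nonnegative on the calibration samples is negative with probability at most $\kappa$.
- **(G3)** If $l\ne k$ and $|A_l|\ge n_0$, then $A_l\not\subseteq A_k$.
- **(G4)** If $k$ has frequency at least $p$, then $|A_k|>mn_0$.
- **(G5)** Every affine function of $(a,b)$ that is nonnegative on the given samples is negative with probability at most $p/2$.
- **(G6)** Every quadratic polynomial in $b$ that is nonnegative on the given samples is negative with probability at most $\delta p/2$.

For (G1), the probability that some given sample contains a set $T$ with $P(b\supseteq T)<\tau$ is at most $nm^2\tau$. Every other $T$ has $\omega(T)\ge\delta\tau$.

Properties (G2), (G5) and (G6) follow from Fact 9, with dimensions at most $(m+1)^6$, $d+m+1$ and $(m+1)^2$.

For (G3), we have
$$P(l\in b,\ k\notin b)\ge\omega(\{k,l\})\ge\delta P(k,l\in b),$$
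so $P(k\notin b\mid l\in b)\ge\delta/2$. Conditioning on $A_l$ and taking a union bound gives failure probability at most $m^2e^{-\delta n_0/2}\le\beta'$.

For (G4), take $n\ge8mn_0/p$. A Chernoff bound gives failure probability at most $me^{-mn_0}\le\beta'$.

From now on we assume (G1)–(G6). Dissociability supplies contexts through the following lemma.

**Lemma 6.** *If $Z\subseteq\{0,1\}^m$ and $P(Z)<\omega(T)$, there is a $b\supseteq T$ such that $b\setminus U\notin Z$ for every $U\subseteq T$.*

*Proof.* The sets $\{b\setminus U:U\subseteq T\}$ are disjoint for different $b\supseteq T$. If each met $Z$, we would have $P(Z)\ge\omega(T)$. ∎

Together with (G1) and (G2), this gives:

> **Transfer principle.** Let $j\in[n]$, and let $T\subseteq b^j$ have one or two elements. Take at most two inequalities, polynomial in $b$ of degree at most six, that hold on all calibration samples. Then there is a $b\supseteq T$ such that they hold at $b\setminus U$ for every $U\subseteq T$.

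The inequalities may depend on the samples, since (G2) holds for all polynomials simultaneously.

### A.2 Relaxed detectors

Let $E$ be a linear functional on polynomials in $u\in\mathbb R^d$ of degree at most six. Suppose that

- **(K0)** $E[g^2]\ge0$ whenever $\deg g\le3$.

Then $\|g\|=E[g^2]^{1/2}$ is a seminorm on polynomials of degree at most three. Let $\mathcal K$ be the cone of such $E$ that also satisfy the following, where $\lambda=u\cdot a$ and $a$ ranges over the calibration activations:

- **(K1)** $E[\|u\|_2^2\,g^2]\le\rho^2E[g^2]$ whenever $\deg g\le2$.
- **(K2)** $\|(2\lambda-1)g\|\le(1+2\varepsilon)\|g\|$ whenever $\deg g\le2$.
- **(K3)** $\|(\lambda^2-\lambda)g\|\le\varepsilon(1+\varepsilon)\|g\|$ whenever $\deg g\le1$.

After squaring (K2) and (K3), each condition is a linear matrix inequality in $E$ of polynomial size. None refers to $\Phi$ or $b$. Evaluation at a true read-off $r_k$, written $\mathrm{ev}_k$, belongs to $\mathcal K$.

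For the analysis, define the polynomials
$$z_k=u\cdot\phi_k,\qquad y_b=\sum_kb_kz_k,\qquad h_b=2y_b-1,\qquad q_b=y_b^2-y_b.$$

**Lemma 7 (No cancellation).** *For every $E\in\mathcal K$, every $j\in[n]$ and every $k\in b^j$,*
$$\|z_k\|\le3\|u\cdot a^j\|+11\varepsilon\|1\|.$$

*Proof.* Put $H=9/8$ and $Q=17\varepsilon/8$.

*Step 1: removing the residual.* For any sample, let $e=a-\Phi b$ and $w=u\cdot e$. The quadratic form $\|e\|_2^2\|u\|_2^2-w^2$ is a sum of squares of linear forms. Hence (K0) and (K1) give
$$\|wg\|\le\varepsilon\|g\|\qquad(\deg g\le2).\tag{1}$$
On a calibration sample we have
$$h_b=(2\lambda-1)-2w,\qquad q_b=(\lambda^2-\lambda)-w(2\lambda-1)+w^2.$$
Since $\varepsilon\le1/32$, we have $1+4\varepsilon\le H$ and $2\varepsilon+4\varepsilon^2\le Q$. So (1), (K2) and (K3) give
$$\|h_bg\|\le H\|g\|\qquad(\deg g\le2),\tag{2}$$
$$\|q_bg\|\le Q\|g\|\qquad(\deg g\le1).\tag{3}$$
Combining these,
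$$\|h_bq_b\|\le HQ\|1\|.\tag{4}$$
For fixed $E$ and $g$, the squares of (2), (3) and (4) are polynomial inequalities in $b$ of degrees at most two, four and six. The transfer principle therefore applies to them.

*Step 2: one feature.* Write $b'=b\setminus\{k\}$ for $b\ni k$. For each $g$, transfer (2) with $T=\{k\}$. Since $2z_k=h_b-h_{b'}$, we obtain
$$\|z_kg\|\le H\|g\|\qquad(\deg g\le2).\tag{5}$$
Substituting $y_b=y_{b'}+z_k$ and expanding verifies the identity
$$z_k=z_k^3+h_bq_b-h_{b'}q_{b'}-3z_k(q_b+q_{b'}).$$
Transfer (4), together with (3) for $g=z_k$, again with $T=\{k\}$. The identity gives
$$\|z_k\|\le\|z_k^3\|+2HQ\|1\|+6Q\|z_k\|.\tag{6}$$

*Step 3: two features.* Let $l\in b^j\setminus\{k\}$. For every $b\supseteq\{k,l\}$,
$$2z_kz_l=q_b-q_{b\setminus\{k\}}-q_{b\setminus\{l\}}+q_{b\setminus\{k,l\}}.$$
Transfer (3) for $g=z_k$ with $T=\{k,l\}$. This gives
$$\|z_k^2z_l\|\le2Q\|z_k\|.\tag{7}$$

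*Step 4: the given sample.* We have
$$z_k^3=z_k^2\,y_{b^j}-\sum_{l\in b^j\setminus\{k\}}z_k^2z_l.$$
Applying (5) twice to the first term and (7) to the others,
$$\|z_k^3\|\le H^2\|y_{b^j}\|+2(s-1)Q\|z_k\|.$$
By (1), $\|y_{b^j}\|\le\|u\cdot a^j\|+\varepsilon\|1\|$. Substituting into (6),
$$\big(1-(2s+4)Q\big)\|z_k\|\le\tfrac{81}{64}\|u\cdot a^j\|+\tfrac{387}{64}\varepsilon\|1\|.$$
Finally, $(2s+4)Q\le6sQ\le51/128<2/5$. Dividing by $3/5$ proves the lemma. ∎

### A.3 The relaxation answers queries exactly

A *query* $(j,\mathcal A)$ consists of an index $j\in[n]$ and a polynomial-size family $\mathcal A$ of nonempty subsets of $[n]$. Feature $k$ *matches* the query if $j\in A_k$ and $A\not\subseteq A_k$ for every $A\in\mathcal A$.

**Lemma 8.** *One can decide in polynomial time whether some feature matches a query.*

*Proof.* Consider the semidefinite program with unknowns $E\in\mathcal K$ and $E_{A,i}\in\mathcal K$, for $i\in A\in\mathcal A$, and constraints
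$$E[1]=1,\qquad E[(u\cdot a^j)^2]\ge\tfrac14,$$
$$E=\sum_{i\in A}E_{A,i},\qquad E_{A,i}[(u\cdot a^i)^2]\le\varepsilon^2E_{A,i}[1].$$

*If no feature matches, the program is infeasible.* Suppose it has a solution, and let $k\in b^j$. Some $A\in\mathcal A$ is contained in $A_k$. For each $i\in A$, Lemma 7 applied to $E_{A,i}$ and sample $i$ gives
$$E_{A,i}[z_k^2]\le(14\varepsilon)^2E_{A,i}[1].$$
Summing over $i$ shows that $\|z_k\|\le14\varepsilon$ in the seminorm of $E$. By (1),
$$\|u\cdot a^j\|\le\sum_{k\in b^j}\|z_k\|+\varepsilon\le15s\varepsilon<\tfrac12,$$
a contradiction.

*If some feature $k$ matches, the program is strictly feasible.* For each $A$, choose $i_A\in A\setminus A_k$. Then $E=\mathrm{ev}_k$ and $E_{A,i}=1[i=i_A]\,\mathrm{ev}_k$ form a solution.

Apart from the lower bound $1/4$, each inequality says that an unknown functional is nonnegative on $\sigma g^2$ for all $g$ up to some degree. In each case $\sigma$ is an explicit rational polynomial with $\sigma(0)>0$. Let $E_0$ be the uniform average over a rational cube centred at $0$ on which every $\sigma$ is at least $\sigma(0)/2$. A side length of $2^{-\mathrm{poly}(n,B)}$ suffices.

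The moment matrix of $E_0$ is positive definite and has polynomial bit length. So $E_0$ satisfies each of these matrix inequalities with slack $2^{-\mathrm{poly}(n,B)}$. Now take
$$E=\tfrac12(\mathrm{ev}_k+E_0),\qquad E_{A,i}=\tfrac12\big(1[i=i_A]\,\mathrm{ev}_k+E_0/|A|\big).$$
This solution has such slack in every inequality, including the lower bound, because $\frac12(1-\varepsilon)^2>0.46$.

Eliminate the equalities by fixing $E[1]$ and solving for one $E_{A,i}$ for each $A$. The feasible set then contains a ball of radius $2^{-\mathrm{poly}(n,B)}$. By (K0) and (K1), all moments of all the unknowns are bounded in absolute value by $\max(1,\rho)^6$. Fact 10 therefore distinguishes the two cases in polynomial time. ∎

### A.4 Proof of Theorem 1

For each $j\in[n]$, start with $\mathcal F=\emptyset$. Repeat the following while $(j,\mathcal F)$ has a match.

1. Set $O=\emptyset$.
2. For $i=1,\dots,n$, add $i$ to $O$ if the query $\big(j,\ \mathcal F\cup\{\{t\}:t\in O\cup\{i\}\}\big)$ has a match.
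3. Add $[n]\setminus O$ to $\mathcal F$.

Output all sets found, without repetitions.

*Part 1.* At the end of step 2, some feature $k$ matches $(j,\mathcal F)$ and is inactive throughout $O$. If $i\notin A_k$, then $k$ also matched the query asked at step $i$, so $i\in O$. Hence $[n]\setminus O=A_k$.

This set was not already in $\mathcal F$, since $k$ matches. Also $k\in b^j$. There are therefore at most $s$ rounds for each $j$, and $O(sn^2)$ queries in total.

*Part 2.* Let $k$ have frequency at least $p$. At most $mn_0$ samples contain a feature $l$ with $|A_l|<n_0$. By (G4), some $j\in A_k$ contains no such feature.

When the loop for $j$ ends, $k$ does not match. So $A_l\subseteq A_k$ for some listed $A_l$ with $l\in b^j$. Since $|A_l|\ge n_0$, (G3) forces $l=k$.

*Part 3.* Use linear programming to find $\hat r_k$ with $|\hat r_k\cdot a^j-1[j\in A_k]|\le\varepsilon$ for all $j\in[n]$. The true read-off shows that this is feasible. Apply (G5) to the two functions $\varepsilon\pm(\hat r_k\cdot a-b_k)$.

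*Part 4.* By Part 2, (G3) and (G4), all on-sets are listed and distinct. So we know every $b^j$, up to a common relabelling of the features. Put $\nu=\varepsilon/\rho$, and find $\hat\Phi$ with $\|\hat\Phi b^j-a^j\|_2\le2\nu$ for all $j$.

Fact 10 applies to this problem. Its feasible set contains the ball of Frobenius radius $\nu/\sqrt s$ around $\Phi$. Also $\|\phi_k\|_2\le2^{\mathrm{poly}(n,B)}$, because $\omega(\{k\})>0$ puts $\phi_k$ within $2\nu$ of a difference of two possible activations.

The polynomial $9\nu^2-\|(\hat\Phi-\Phi)b\|_2^2$ is nonnegative on the given samples. We have $\omega(\{k\})\ge\delta p$, so by (G6) and Lemma 6 it is nonnegative at both $b$ and $b\setminus\{k\}$ for some $b\ni k$. Subtracting gives $\|\hat\phi_k-\phi_k\|_2\le6\nu$. ∎

### A.5 Proof of Corollary 3

Let $v\in\mathbb R^m$ have $v_k\ne0$. Then $v\cdot b$ and $v\cdot(b\setminus\{k\})$ cannot both vanish for $b\ni k$. Lemma 6 therefore gives $P(v\cdot b\ne0)\ge\delta p$. Thus a new sample leaves any fixed proper subspace with probability at least $\delta p$.

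By Markov's inequality, $\lceil3m/(\delta p\beta)\rceil$ reference samples span $\mathbb R^m$ with probability at least $1-\beta/3$. Let $M$ have their boolean vectors as rows, and condition on $M$ having rank $m$.

The activation $\tilde a=Mb$ has no residual. Inverting a nonsingular $m\times m$ submatrix gives exact read-offs, of norm at most $m\cdot m!$ by Cramer's rule. So Theorem 1 applies to $\tilde a$ with $\varepsilon=1/(32s)$, failure probability $\beta/3$, and a sample size polynomial in $m,1/\delta,1/p,1/\beta$.

It remains to compute $\tilde a$. For a fixed vector $v$ and $0<t<1$, the chi-squared tail bound gives
$$\Pr\big[\,|\|\Phi v\|_2^2-\|v\|_2^2|>t\|v\|_2^2\,\big]\le2e^{-dt^2/8}.$$
Take $t=1/(4s)$ and $v=b\pm b'$, for all pairs of samples. By polarization and a union bound, with probability at least $1-\beta/3$ all pairs satisfy $|\Phi b\cdot\Phi b'-b\cdot b'|\le1/4$.

In particular $\|\Phi b\|_2\le2\sqrt s$, so the residuals change each inner product by at most $1/5+1/400<1/4$. Rounding $a\cdot a'$ therefore gives $b\cdot b'$, and hence every entry of $\tilde a$. ∎

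### A.6 Proof of Theorem 4

Let $J,O\subseteq[n]$, with $J\ne\emptyset$ and $|J|+|O|\le s+1$. Say that a feature *fits* $(J,O)$ if it is active throughout $J$ and inactive throughout $O$. Define $v\in\mathbb R^d$ by
$$v_i=\mathrm{ReLU}\Big(\min_{j\in J}|a^j_i|-\max_{j\in O}|a^j_i|\Big),$$
where an empty maximum is zero. We claim that some feature fits if and only if $\|v\|_2>1/2$.

Let $\mu=1/(1024s^5)$, and let $T$ be the set of features active on some sample in $J\cup O$. Then $|T|\le2s^2$. If $T$ is nonempty, assign each neuron $i$ to one $k\in T$ maximizing $|\phi_{ik}|$. Let $\tilde\phi_k$ be the restriction of $\phi_k$ to its assigned neurons.

If neuron $i$ is assigned to $l\ne k$, then $\phi_{ik}^2\le|\phi_{ik}\phi_{il}|$. Hence $\|\phi_k-\tilde\phi_k\|_2^2\le2s^2\mu$, and in particular $\|\tilde\phi_k\|_2\ge0.95$.

Define $\tilde v$ as we defined $v$, using $\tilde a^j=\sum_{k\in b^j}\tilde\phi_k$. The $\tilde\phi_k$ have disjoint supports. So $\tilde v$ is the sum of the entrywise absolute values of those $\tilde\phi_k$ whose features fit. Its norm is zero if none fits, and at least $0.95$ otherwise.

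Moreover $|v_i-\tilde v_i|\le2\max_{j\in J\cup O}|a^j_i-\tilde a^j_i|$. Therefore
$$\|v-\tilde v\|_2\le2\sqrt{2s}\Big(s\sqrt{2s^2\mu}+\frac1{16\sqrt s}\Big)=\frac18+\frac{\sqrt2}8<0.31,$$
which proves the claim.

Now fix $j$, and skip it if nothing fits $(\{j\},\emptyset)$. Otherwise start with this pair and process the samples $i=1,\dots,n$ in turn. For each current pair $(J,O)$, test $(J\cup\{i\},O)$ and $(J,O\cup\{i\})$. If both have fitting features, replace the pair by these two. Otherwise keep the pair. In either case, record for each resulting pair the common value of its features on sample $i$.

The current pairs always partition $b^j$ into nonempty classes. So there are at most $s-1$ splits, and each test uses at most $s+1$ samples. At the end, the recorded values are exactly the on-sets of the features in $b^j$. Repeat for every $j$. ∎

### A.7 Proof of Theorem 5

Let $\mathcal G$ be the set of boolean functions of at most two of $m$ variables, so that $|\mathcal G|\le16m^2$. Put $\theta=\gamma/(12mL)$, and take $n_1=O(\theta^{-2}\log(2mL/\beta))$ runs. By Hoeffding's inequality, with probability at least $1-\beta/3$, all events
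$$\{g(b^{(t-1)})=1\}\quad\text{and}\quad\{g(b^{(t-1)})=0,\ b^{(t)}_k=1\}$$
have empirical frequency within $\theta$ of their probability. Here $g\in\mathcal G$, $t\in[L]$ and $k\in[m]$.

*Finding the on-sets.* In case (b), Theorem 4 lists the nonempty on-sets of every layer on these runs.

In case (a), each layer is $\eta^2$-dissociable. Apply Theorem 1 to each layer, on a sample extending the $n_1$ runs, with failure probability $\beta/(3(L+1))$ and $p=\beta/(3n_1m(L+1))$. With probability at least $1-\beta/3$, no feature of frequency below $p$ is active in the first $n_1$ runs. Restricting the listed sets to $[n_1]$ then gives all the nonempty on-sets.

*Fitting the gates.* Give $\hat{\mathcal C}$ one node for each distinct nonempty on-set in each layer. For the analysis, identify each node with one feature having that on-set.

For a node in layer $t\ge1$, consider the gates on at most two nodes of layer $t-1$ that output $1$ throughout its on-set. Choose one that outputs $1$ on the fewest runs.

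Let $g$ be the true gate of a feature $k$ in layer $t$. Let $\hat g$ be the gate chosen for its on-set, or $0$ if that set is empty. Replacing each input of $g$ by its node, or by $0$ if it has none, gives a candidate that agrees with $g$ on all $n_1$ runs. So $\hat g$ outputs $1$ on no more runs than $g$ does. Also, no run has $\hat g=0$ and $b^{(t)}_k=1$. It follows that
$$\Pr[\hat g=1]\le\Pr[g=1]+2\theta,\qquad(1-\eta)\Pr[\hat g=0,\ g=1]\le\theta.$$
Since $\eta\le1/2$, the two kinds of disagreement have probabilities at most $2\theta$ and $4\theta$. So in a fresh run, some gate disagrees with its counterpart with probability at most $6\theta mL=\gamma/2$.

*Removing the dropout.* For any input, the probability that no active feature is dropped is at least $(1-\eta)^{s(L+1)}\ge1/2$. Hence the inputs whose dropout-free run contains a disagreement have probability at most $\gamma$. On every other input, induction over the layers shows that each gate of $\mathcal C$ equals its counterpart. ∎

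## Appendix B. Statistical and algorithmic tools

**Fact 9 (Blumer et al., 1989).** *Let $\mathcal V$ be a real vector space of measurable functions, of dimension at most $D$, and let $\kappa,\beta\in(0,1)$. Draw at least $\frac C\kappa\big(D\log\frac2\kappa+\log\frac2\beta\big)$ independent samples, where $C$ is an absolute constant. With probability at least $1-\beta$, every $F\in\mathcal V$ that is nonnegative on all the samples satisfies $\Pr[F<0]\le\kappa$.*

This is the $\varepsilon$-net theorem for the sets $\{F<0\}$, whose VC dimension is at most $D$.

**Fact 10 (Ellipsoid method; Grötschel et al., 1988).** *Let $K\subseteq\mathbb R^D$ be a closed convex set inside the ball of radius $R$ about the origin, with a polynomial-time separation oracle. Given $r>0$, one can either find a point of $K$ or correctly report that $K$ contains no ball of radius $r$. The running time is polynomial in $D$ and the bit lengths of $R$, $r$ and the description of $K$.*

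Rational linear matrix inequalities have such an oracle, by Gaussian elimination, as do rational convex quadratic inequalities.
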